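\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Parallel solutions for ordinal scheduling \\ on related machines with unknown speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study makespan minimization on $m$ uniformly related machines, where only the order of the job sizes and the order of the speeds are known. An algorithm fixes several solutions in advance, and on each input it is charged for the best one. We show that for every fixed $\eps>0$, one list of solutions, of length polynomial in $m$, contains a $(1+\eps)$-approximate schedule for all sizes and all speeds. For $m^{-1/2}\leq\eps<m-1$, we prove that the logarithm of the smallest possible length is $\Theta\big(\log m\cdot\frac{\log(2+1/\eps)}{\log(1+\eps)}\big)$. Our method also gives a $(1+\eps)$-competitive online algorithm for related machines with polynomially many parallel solutions, whose exponent is optimal up to a constant factor for $m^{-1/2}\leq \eps\leq\frac1{16}$. The main tool is a rounding of sorted vectors that almost preserves all packings and has only polynomially many outcomes.
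\end{abstract}

\section{Introduction}
Ordinal scheduling on $m\geq2$ uniformly related machines with unknown speeds is the following problem. Jobs are indexed by the positive integers. Their sizes satisfy $p_1\geq p_2\geq\cdots\geq0$, where $p_1>0$ and only finitely many sizes are positive. The machines have speeds $s_1\geq\cdots\geq s_m\geq0$, where $s_1>0$. A choice of sizes and speeds is called a realization. A solution is a partition of the positive integers into sets $J_1,\ldots,J_m$, some of which may be empty. The work of machine $i$ is $\sum_{j\in J_i}p_j$, its completion time is its work divided by $s_i$, and the makespan is the largest completion time. A machine of speed zero has completion time zero if it has no work, and infinity otherwise. Such machines are allowed for convenience, and all our lower bounds use positive speeds.

An ordinal algorithm with $M$ parallel solutions receives $m$ and nothing else, and it outputs $M$ solutions. Its cost for a realization is the smallest of their makespans. Its competitive ratio is the supremum, over all realizations, of this cost divided by the optimal offline makespan. We write $M(m,R)$ for the smallest number of solutions with which a ratio of at most $R$ can be achieved. Thus $\lceil\log M(m,R)\rceil$ is the number of advice bits that can replace all the numerical data of the input. Throughout, algorithms are deterministic, and logarithms have base $2$ unless another base is shown.

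Ordinal scheduling was introduced by Liu, Sidney, and van Vliet \cite{LSV96}, for one solution and identical machines. They placed the best ratio for large $m$ between $\frac32$ and $\frac53$. The upper bound was improved by Feige and Huang \cite{FH23}, and Lin, Sun, and Wu \cite{LSW26} recently showed that the best ratio tends to approximately $1.527$. Two related machines with known speeds were treated by Tan and He \cite{TH01}. Our starting point is the work of Epstein \cite{Eps23}, who added parallel solutions to the ordinal model. She proved that two solutions are better than one for $2\leq m\leq5$ identical machines, and that no finite number of solutions is optimal for all realizations. This raises the general question of how many solutions are needed for a given ratio. We answer it for a model in which the speeds are hidden as well. Machines that are known only by their order were considered, for other objectives, by Lindermayr, Megow, and Rapp \cite{LMR23}.

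Parallel solutions originate in online scheduling \cite{KKST97}. There, jobs arrive one at a time in an arbitrary order, and each job reveals its size and is assigned irrevocably in each of the $M$ solutions. For identical machines, Albers and Hellwig \cite{AH17} obtained the ratio $1+\eps$ with $(m/\eps)^{O(\eps^{-1}\log\eps^{-1})}$ solutions. Boyar et al.\ \cite{BFKM18} obtained this ratio for a constant number of non-identical machines, with a number of advice bits that is polylogarithmic in the number of jobs.

The difficulty with related machines is the number of scales. On identical machines, jobs smaller than $\eps$ times the optimal makespan are easy to handle. Geometric rounding leaves $O(\eps^{-1}\log\eps^{-1})$ other sizes, and one can afford a solution for every vector of multiplicities. On related machines, a job that is negligible for the fastest machine may fill a slow one. There are about $\eps^{-1}\log m$ relevant sizes and as many relevant speeds, so for fixed $\eps$ the same approach gives $m^{\Theta(\log m)}$ solutions. The polynomial time approximation scheme (PTAS) of Hochbaum and Shmoys \cite{HS88} avoids this enumeration by dynamic programming over the scales, but for that it has to read the input.

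The same obstacle is familiar from truthful scheduling \cite{AT01}, where the jobs are known, and one would like to optimize over a list of partitions that does not depend on the speeds. The closest earlier construction that we know of is due to Dhangwatnotai et al.\ \cite{DDDR11}, whose deterministic scheme uses such a list, of quasi-polynomial length. The deterministic truthful PTAS of Christodoulou and Kov\'acs \cite{CK13} relies on a dynamic program instead. A different way to cope with unknown speeds is speed-robust scheduling \cite{EHMNSS23}, where one partition into bags is formed, and the bags are scheduled after the speeds are revealed. See \cite{BMW26} for an account of its variants, including an ordinal one due to Epstein.

In this work, we show that a list of polynomial length suffices, and that it need not depend on the jobs either. For $0<\eps\leq\frac12$ we construct $(m/\eps)^{O(\eps^{-1}\log\eps^{-1})}$ solutions whose competitive ratio is at most $1+\eps$. Together with an algorithm for large ratios and two lower bounds, this gives our main result (Theorem \ref{main}):
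$$\log M(m,1+\eps)=\Theta\left(\log m\cdot\frac{\log(2+1/\eps)}{\log(1+\eps)}\right)\qquad\mbox{for all } m\geq 2 \mbox{ and } m^{-1/2}\leq\eps<m-1 \ ,$$
with absolute constants. For $\eps\geq m-1$ one solution suffices. For $\eps<m^{-1/2}$ the construction remains valid, but we do not claim that it is tight.

We also extend the result of Albers and Hellwig to related machines, with the same bound on the number of solutions. For $m^{-1/2}\leq\eps\leq\frac1{16}$, our lower bound holds even for online algorithms that know the speeds and the optimal makespan, and that receive the jobs in sorted order together with their sizes. In this range, therefore, all this additional information changes the exponent by at most a constant factor. Finally, the list has uses outside the ordinal model. It approximates every sorted vector of works from above in all coordinates at once. It gives a PTAS for finding the most robust bags for a given set of jobs, and a short new proof that a deterministic monotone PTAS exists \cite{CK13}.

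The main idea is as follows. For packing purposes, the number of items above a given size cannot be rounded multiplicatively, since a single extra item may be fatal. It can be rounded additively, with an error as large as the number of much larger items, because each of those can carry one extra item of every much smaller rounded size. The number of options for one size is then a ratio of two counts, and the product of these ratios over all sizes telescopes.

\section{Preliminaries}\label{prel}
In this section we settle the case of one solution, introduce the notation, and reduce the design of algorithms to a question on rounding a single vector.

\begin{theorem}\label{one}
The best competitive ratio of an ordinal algorithm with one solution is $m$.
\end{theorem}
\begin{proof}
The total speed is at most $m\cdot s_1$, so assigning all jobs to machine $1$ gives a ratio of at most $m$. This value is attained for $m$ unit jobs and equal speeds. Any other solution assigns some job $j$ to another machine. For $j$ unit jobs and speeds $1,\eta,\ldots,\eta$, its ratio is at least $\frac1{\eta j}$, which is unbounded as $\eta$ tends to zero.
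\end{proof}

All vectors are non-negative and have finitely many positive entries. A vector is \emph{sorted} if it is non-increasing, and \emph{normalized} if it is sorted and its first entry is $1$. We write $x\leq y$ for the coordinatewise order. We write $x\preceq y$ if items of sizes $x_j$ can be packed into bins of capacities $y_i$, that is, if the indexes of $x$ can be partitioned into sets $I_i$ with $\sum_{j\in I_i}x_j\leq y_i$ for every $i$. The relation $\preceq$ is transitive, it is preserved when both sides are scaled by the same factor, and $x\leq y$ implies $x\preceq y$.

We let $W=\sum_jp_j$. The optimal makespan is denoted by $\lambda(p,s)$, or simply by $\lambda$. It is the smallest number for which $p\preceq\lambda\cdot s$.

Like many ordinal algorithms \cite{LSV96,Eps23}, ours repeat a fixed pattern. The next lemma shows that a period linear in $m$ loses almost nothing. Its first step is the averaging argument of \cite{Eps23}.

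\begin{lemma}\label{period}
Let $0<\delta\leq1$ and $n=\lceil2m/\delta^2\rceil$. For $1\leq j\leq n$, let $x_j=\sum_{k\geq0}p_{kn+j}$. Then $x$ is sorted, and $x\preceq(1+\delta)\lambda\cdot s$.
\end{lemma}
\begin{proof}
The vector $x$ is sorted since $p$ is. For $k\geq1$, the size $p_{kn+j}$ is at most the average of $p_{(k-1)n+1},\ldots,p_{kn}$, and therefore $x_j\leq p_j+\frac Wn$.

If $p_j\geq\frac W{\delta n}$, then $x_j\leq(1+\delta)p_j$, and we place $x_j$ where a fixed optimal schedule places job $j$. This respects the capacities $(1+\delta)\lambda s_i$. Every other item satisfies $x_j\leq\frac{2W}{\delta n}\leq\frac{\delta W}m$, and we add these items one by one, wherever they fit. If one of them fits nowhere, then the total size already packed exceeds $(1+\delta)\lambda\sum_is_i-\delta W\geq W$. This is impossible, since $\sum_jx_j=W$.
\end{proof}

Borrowing a term from the theory of empirical processes, we call a pair $(y,z)$ of sorted vectors of equal length a \emph{bracket of width $\rho$} if $y_1>0$ and $z\preceq\rho\cdot y$. Here $y$ is the lower vector and $z$ is the upper vector. The bracket \emph{contains} $x$ if $y\leq x\leq z$, and in this case
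\begin{equation}\label{br}
x\leq z\preceq\rho\cdot x \qquad\mbox{and}\qquad y\leq x\preceq\rho\cdot y \ .
\end{equation}
Thus $z$ can stand in for $x$ as a vector of job sizes, and $y$ can stand in for $x$ as a vector of speeds. In particular, if the bracket contains a speed vector $s$, then for every vector $q$ of job sizes,
\begin{equation}\label{speeds}
\lambda(q,s)\leq\lambda(q,y)\leq\rho\cdot\lambda(q,s) \ .
\end{equation}
An \emph{$(n,\rho)$-cover} is a set of brackets of width $\rho$ such that every normalized vector of length $n$ is contained in one of them.

We use the PTAS of \cite{HS88}, which for fixed $\delta>0$ finds in polynomial time a schedule on related machines whose makespan is at most $1+\delta$ times the optimum. Preparing one schedule for each rounded input is the approach of \cite{DDDR11,AH17}. Our gain will come from the size of the covers.

\begin{lemma}\label{reduce}
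Let $0<\delta\leq1$ and $n=\lceil2m/\delta^2\rceil$. Given an $(n,\rho)$-cover $\mathcal B$ and an $(m,\rho)$-cover $\mathcal B'$, there is an ordinal algorithm with $|\mathcal B|\cdot|\mathcal B'|$ solutions and competitive ratio at most $(1+\delta)^2\rho^2$.
\end{lemma}
\begin{proof}
For every $(y,z)\in\mathcal B$ and $(y',z')\in\mathcal B'$, compute a $(1+\delta)$-approximate schedule of $n$ jobs of sizes $z$ on machines of speeds $y'$. The corresponding solution assigns all jobs $kn+j$, for $k\geq0$, to the machine that receives $z_j$.

Consider a realization, and let $x$ be as in Lemma \ref{period}. Scale the sizes and the speeds so that $x_1=s_1=1$. Choose $(y,z)\in\mathcal B$ that contains $x$, and $(y',z')\in\mathcal B'$ that contains $s$. By (\ref{br}) and Lemma \ref{period},
$$z\preceq\rho\cdot x\preceq(1+\delta)\rho\lambda\cdot s\preceq(1+\delta)\rho^2\lambda\cdot y' \ .$$
Hence, in the schedule computed for this pair, the entries of $z$ on machine $i$ sum to at most $(1+\delta)^2\rho^2\lambda y'_i$. Since $x\leq z$ and $y'\leq s$, the true work of machine $i$ is at most $(1+\delta)^2\rho^2\lambda s_i$.
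\end{proof}

\section{Algorithms with parallel solutions}
In this section we construct two covers, one for ratios close to $1$ and one for large ratios. We then apply the first one to online scheduling, and discuss further consequences.

\subsection{Small competitive ratios}
The following lemma is the core of the paper.

\begin{lemma}\label{fine}
For $0<\delta\leq\frac12$ and $n\geq2$, there is an $(n,1+3\delta)$-cover of size $(n/\delta)^{O(\delta^{-1}\log\delta^{-1})}$. For fixed rational $\delta$, it can be constructed in time polynomial in $n$.
\end{lemma}
\begin{proof}
Let $\theta=1+\delta$, and let $T$ and $L$ be the smallest integers with $\theta^T\geq n/\delta$ and $\theta^{L-2}\geq1/\delta^2$. Thus $T=O(\delta^{-1}\log(n/\delta))$ and $L=O(\delta^{-1}\log\delta^{-1})$.

Let $x$ be a normalized vector of length $n$. For $0\leq t\leq T$, let $N_t$ be the number of entries larger than $\theta^{-t-1}$, so $1\leq N_0\leq\cdots\leq N_T\leq n$. Let $E_t$ be the largest power of $2$ not exceeding $N_t$, and set $E_t=1$ for $t<0$. Let $A_t$ be the largest multiple of $E_{t-L}$ not exceeding $N_t$. Since $E_{t-L}$ divides $E_t$, we have
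\begin{equation}\label{counts}
E_t\leq A_t\leq N_t<A_t+E_{t-L} \ .
\end{equation}
We call $(E_t,A_t)_{0\leq t\leq T}$ the signature of $x$.

\medskip
\emph{The number of signatures.} The sequence $(E_t)$ is non-decreasing, and it takes values in a set of size $\lfloor\log n\rfloor+1$. There are at most $2^{T+1+\lfloor\log n\rfloor}\leq2^{T+1}n$ such sequences (this way of counting monotone guesses is standard, see for example \cite{CS19}). Given this sequence, $A_t$ is a multiple of $E_{t-L}$ in $[E_t,2E_t)$, so it has $E_t/E_{t-L}$ possible values. Since
$$\prod_{t=0}^T\frac{E_t}{E_{t-L}}=\prod_{t=T-L+1}^TE_t\leq n^L \ ,$$
there are at most $2^{T+1}n^{L+1}$ signatures, which is within the claimed bound.

\medskip
\emph{The bracket of a signature.} For $1\leq j\leq n$, define
\begin{itemize}
\item $y_j=\theta^{-t-1}$ for the smallest $t\in\{0,\ldots,T\}$ with $j\leq A_t$, and $y_j=0$ if there is none;
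\item $z_j=\theta^{-t}$ for the smallest $t\in\{0,\ldots,T\}$ with $j<A_t+E_{t-L}$, and $z_j=\theta^{-T-1}$ if there is none.
\end{itemize}
Both vectors are sorted, and $y_1=1/\theta$. If $j\leq A_t$, then $j\leq N_t$ and $x_j>\theta^{-t-1}$. Hence $y\leq x$. If $z_j=1$, then clearly $x_j\leq z_j$. If $z_j=\theta^{-t}$ with $1\leq t\leq T+1$, then the condition defining $z_j$ fails for $t-1$. By (\ref{counts}) we get $j>N_{t-1}$, that is, $x_j\leq\theta^{-t}$. Hence $x\leq z$.

\medskip
\emph{The width.} We pack $z$ into bins of capacities $(1+3\delta)y_i$. Consider an item $z_j=\theta^{-t}$. There are three cases.
\begin{enumerate}
\item If $t\leq T$ and $j\leq A_t$, the item goes to bin $j$. We have $y_j\geq\theta^{-t-1}$, so $z_j\leq(1+\delta)y_j$.
\item If $t\leq T$ and $j>A_t$, the item goes to bin $i=j-A_t$. Here $1\leq i<E_{t-L}$, so $t\geq L$ and $i\leq A_{t-L}$. Therefore $y_i\geq\theta^{L-t-1}$, that is, $z_j\leq\theta^{1-L}y_i$. Bin $i$ receives at most one such item for every $t$, so these items have total size at most
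$$\theta^{1-L}y_i\cdot\sum_{k\geq0}\theta^{-k}=\frac{\theta^{2-L}}\delta\cdot y_i\leq\delta y_i \ .$$
\item If $t=T+1$, the item goes to bin $1$. These items have total size at most $n\theta^{-T-1}\leq\delta y_1$.
\end{enumerate}
Adding the three bounds shows that $z\preceq(1+3\delta)y$.

The only part of (\ref{counts}) used for the width is $E_t\leq A_t$. Thus every sequence counted above defines a bracket of width $1+3\delta$, and the cover is constructed by listing these sequences.
\end{proof}

\begin{theorem}\label{small}
For $m\geq2$ and $0<\eps\leq\frac12$, there is an ordinal algorithm with $(m/\eps)^{O(\eps^{-1}\log\eps^{-1})}$ solutions and competitive ratio at most $1+\eps$. Its solutions are periodic, with period $O(m/\eps^2)$, and for fixed $\eps$ they can be constructed in time polynomial in $m$.
\end{theorem}
\begin{proof}
Apply Lemmas \ref{reduce} and \ref{fine} with $\delta=1/\lceil16/\eps\rceil$. The ratio is at most $(1+\delta)^2(1+3\delta)^2\leq e^{8\delta}\leq e^{\eps/2}\leq1+\eps$.
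\end{proof}

\subsection{Large competitive ratios}
When a large width is allowed, both the sizes and the indexes can be rounded geometrically.

\begin{lemma}\label{coarse}
For integers $r,n\geq2$, there is an $(n,r^2)$-cover of size at most $4^h$, where $h=\lfloor\log_rn\rfloor+1$.
\end{lemma}
\begin{proof}
We have $r^{h-1}\leq n<r^h$. Let $x$ be normalized. For $0\leq a<h$, let $t_a$ be the largest $t\in\{0,\ldots,h\}$ with $x_{r^a}\leq r^{-t}$. The sequence $(t_a)$ is non-decreasing and $t_0=0$. There are at most $\binom{2h}h\leq4^h$ such sequences.

For $1\leq j\leq n$, set $z_j=r^{-t_a}$ if $r^a\leq j<r^{a+1}$. Set $y_j=r^{-t_a-1}$ if $r^{a-1}<j\leq r^a$ and $t_a<h$, and let all other entries of $y$ be zero. These vectors are sorted, $y_1=1/r$, and $y\leq x\leq z$.

For $a\geq1$ with $t_a<h$, there are at most $(r-1)r^a$ items $z_j$ with $r^a\leq j<r^{a+1}$. We spread them over the $(r-1)r^{a-1}$ bins $i$ with $r^{a-1}<i\leq r^a$, at most $r$ items per bin. Such a bin receives a total size of at most $r^2y_i$. Bin $1$ receives the at most $r-1$ items with $a=0$, and all items with $t_a=h$. Their total size is at most $r-1+nr^{-h}\leq r=r^2y_1$.
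\end{proof}

\begin{theorem}\label{large}
For integers $m,r\geq2$, there is an ordinal algorithm with at most $64\cdot m^{4/\log r}$ solutions and competitive ratio at most $4r^4$.
\end{theorem}
\begin{proof}
Apply Lemmas \ref{reduce} and \ref{coarse} with $\delta=1$ and $n=2m$. The number of solutions is at most $4^{\log_rm+2}\cdot4^{\log_rm+1}$.
\end{proof}

\subsection{Online scheduling}
Here the jobs arrive in an arbitrary order and reveal their sizes. As usual, the running time of an online algorithm is not restricted. We use the deterministic $8$-competitive online algorithm for related machines of Aspnes et al.\ \cite{AAFPW97}. Reserving space according to a guessed input, and running staggered guesses of the optimum in parallel, are ideas of \cite{AH17}.

\begin{theorem}\label{online}
For $m\geq2$ and $0<\eps\leq\frac12$, there is an online algorithm for $m$ related machines with $(m/\eps)^{O(\eps^{-1}\log\eps^{-1})}$ parallel solutions and competitive ratio at most $1+\eps$. It needs to know only the order of the speeds.
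\end{theorem}
\begin{proof}
Let $\delta$ be a sufficiently small constant multiple of $\eps$. Let $\theta=1+\delta$, $\rho=1+3\delta$, and $C=\theta\rho+\delta$. Jobs of size zero are ignored. Assume first that the speeds are known, and that $s_1=1$.

Let $n=\lceil m^2/\delta\rceil$, and take the $(n,\rho)$-cover of Lemma \ref{fine}. A \emph{plan} is a vector $q\preceq\theta\rho\cdot s$ that is either zero or of the form $\theta^{-u}z$, where $z$ is an upper vector of the cover and $u$ is an integer with $\delta/m<\theta^{-u}\leq1$. For every plan we fix a packing into $\theta\rho\cdot s$.

Given a plan $q$ and a guess $\Gamma>0$, a \emph{phase} runs as follows, ignoring all jobs of earlier phases. Slots of sizes $\Gamma q_j$ are reserved on the machines according to the fixed packing. A job is tiny if its size is at most $\delta\Gamma/m$. A job that is not tiny takes the smallest unused slot that can hold it. A tiny job goes to any machine $i$ on which the slots and the tiny jobs, including the new one, have total size at most $C\Gamma s_i$. A job that cannot be placed by these rules is a leftover. The leftovers of the phase are assigned by a separate copy of the $8$-competitive algorithm. If the jobs of the phase have optimal makespan at most $\Gamma$, then the phase adds at most $(C+8)\Gamma$ to any completion time, and at most $C\Gamma$ if there are no leftovers.

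We claim that for every sequence of jobs with optimal makespan at most $\Gamma$, some plan has no leftovers. Let $S=\sum_is_i$, so $1\leq S\leq m$. The total size of the jobs is at most $\Gamma S$, so at most $n$ of them are not tiny. Let $x$ be the sorted vector of their sizes, padded with zeros to length $n$. If $x=0$, take $q=0$. Otherwise $\delta\Gamma/m<x_1\leq\Gamma$. Take a bracket $(y,z)$ that contains $x/x_1$, take $u$ with $x_1\leq\theta^{-u}\Gamma<\theta x_1$, and let $q=\theta^{-u}z$. In both cases,
$$x\leq\Gamma\cdot q\preceq\theta\rho\cdot x\preceq\theta\rho\Gamma\cdot s \ ,$$
so $q$ is a plan. By the first inequality, the jobs that are not tiny can be matched to slots that hold them. Such a matching for the future jobs and the unused slots always exists. Indeed, if an arriving job takes a slot other than its own, then its own slot is at least as large, and it can be given to the displaced job, if there is one. Next, the slots and the tiny jobs have total size at most $\theta\rho\Gamma S$. If a tiny job fitted nowhere, this total would exceed $C\Gamma S-\delta\Gamma\geq\theta\rho\Gamma S$. This proves the claim.

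Let $K$ be the smallest integer with $\theta^K\geq1/\delta$. We keep one solution for every plan $q$ and every $c\in\{0,\ldots,K-1\}$. When a job arrives, the guess of this solution is the smallest $\theta^t$, for an integer $t\equiv c\pmod K$, that is at least the optimal makespan of all jobs so far, including the new one. A new phase, with the same plan, starts whenever the guess changes. Note that the division into phases does not depend on $q$.

Let $\Gamma$ be the integer power of $\theta$ with $\lambda\leq\Gamma<\theta\lambda$. Choose $c$ such that $\Gamma$ is the last guess, and choose $q$ such that the last phase has no leftovers. Going backwards, the earlier guesses are at most $\delta\Gamma,\delta^2\Gamma,\ldots$. The makespan of this solution is therefore at most
$$C\Gamma+(C+8)\frac\delta{1-\delta}\Gamma\leq(1+O(\delta))\lambda \ .$$

If only the order of the speeds is known, we run this algorithm once for every lower vector $y$ of an $(m,\rho)$-cover, with $y$ as the speed vector. For the bracket that contains $s$, we have $y\leq s$, and by (\ref{speeds}) the ratio grows by a factor of at most $\rho$. The bound on the number of solutions follows from Lemma \ref{fine}.
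\end{proof}

\subsection{Discussion}
Since the solutions of Theorem \ref{small} do not depend on the speeds, the theorem is really a statement about partitions.

\begin{corollary}\label{pareto}
Consider any sorted job sizes, and any partition of the jobs into $m$ sets of total sizes $w_1\geq\cdots\geq w_m$. One of the solutions of Theorem \ref{small} satisfies $\sum_{j\in J_i}p_j\leq(1+\eps)w_i$ for all $i$.
\end{corollary}
\begin{proof}
For the speeds $s_i=w_i$, the optimal makespan is at most $1$.
\end{proof}

In the terminology of \cite{PY00}, this is an approximate Pareto set for $m$ objectives, up to their order. Its size is polynomial in $m$, and it is the same for all inputs. For example, for positive speeds, the same list has ratio at most $1+\eps$ for every monotone symmetric norm of the completion times. Indeed, if $i<k$ and machine $i$ has less work than machine $k$, then exchanging their jobs increases neither the maximum nor the sum of their two completion times, so it does not increase the norm. Thus some optimal schedule has sorted works, and the corollary applies to it.

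In speed-robust scheduling \cite{EHMNSS23}, jobs of known sizes $p$ are partitioned into $m$ bags. The robustness factor of bags of sizes $w$ is the supremum of $\lambda(w,s)/\lambda(p,s)$ over all vectors $s$ of $m$ speeds. Worst-case bounds on this factor are given in \cite{EHMNSS23}. We can approximate its best value for each input.

\begin{corollary}
There is a PTAS for partitioning a given set of jobs into $m$ bags with the smallest robustness factor.
\end{corollary}
\begin{proof}
We may assume that there are more than $m$ jobs, as otherwise singleton bags are optimal. Sort the jobs, and use the solutions of Theorem \ref{small}, with accuracy $\delta$, as candidates. By Corollary \ref{pareto}, one of them is within a factor of $1+\delta$ of the best robustness factor. By (\ref{speeds}), the maximum of $\lambda(w,y)/\lambda(p,y)$ over the lower vectors $y$ of an $(m,1+3\delta)$-cover is within a factor of $1+3\delta$ of the robustness factor of $w$. Each of these polynomially many makespans can be estimated within a factor of $1+\delta$ by \cite{HS88}. The candidate with the smallest estimate is a $(1+O(\delta))$-approximation.
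\end{proof}

We also recover a deterministic monotone PTAS \cite{CK13}, that is, one in which lowering the speed of a machine never increases its work. The argument is the usual one for a fixed list \cite{AT01,DDDR11}. In each solution of Theorem \ref{small}, sort the sets by total size and match them to the machines in order of speed, breaking ties in a fixed way. Output the first solution of minimum makespan. Suppose that the machine in position $k$ slows down and stays in that position. If the output changes, then the makespan of the old output has increased, so it is now attained by this machine. The new output is no worse, so it gives this machine no more work. Moving behind a machine of equal speed does not change the chosen solution, and it cannot increase the work either. Any decrease of a speed is a sequence of steps of these two kinds.

Our approach is limited to bounding the works from above, and this limitation is inherent. In machine covering, the goal is to maximize the smallest completion time, and the competitive ratio is the optimal value divided by that of the best solution.

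\begin{proposition}
For machine covering and any $R<2$, there are speeds for which every ordinal algorithm of competitive ratio at most $R$ has at least $2^{m-1}$ solutions, even if it knows these speeds.
\end{proposition}
\begin{proof}
Choose $N\geq2$ with $\frac12+\frac1{N-1}<\frac1R$, and let $s_i=N^{-i}$. For $k_1,\ldots,k_{m-1}\in\{1,2\}$ and $k_m=1$, consider the sorted input made of $m$ blocks, where block $i$ has $k_i$ jobs of size $s_i/k_i$. Its optimal value is $1$. The blocks after block $i$ have total size below $\frac{s_i}{N-1}$. By induction on $i$, a solution of value at least $\frac1R$ assigns all of block $i$ to machine $i$. Thus it determines $k_1,\ldots,k_{m-1}$.
\end{proof}

\section{Lower bounds for parallel solutions}
In this section we prove two lower bounds, which match the algorithms for small and for large ratios. In both of them we present a set of inputs such that no solution is good for two of its members. The first bound is stated for online algorithms. It covers ordinal algorithms as well, since a fixed solution can be followed online when the jobs arrive sorted.

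\begin{proposition}\label{lbsmall}
Let $0<\eps\leq\frac1{16}$ and $m\geq\eps^{-2}$. There are speeds for which every online algorithm of competitive ratio at most $1+\eps$ has $m^{\Omega(\eps^{-1}\log\eps^{-1})}$ parallel solutions. This holds even if the jobs arrive sorted by non-increasing size, and the speeds and the optimal makespan are known in advance.
\end{proposition}
\begin{proof}
Let $d=\lfloor\frac1{16\eps}\rfloor$, $h=\lfloor\log_4\frac1\eps\rfloor$, and $v=\lfloor\frac m{2dh}\rfloor$. We have $dh=\Omega(\eps^{-1}\log\eps^{-1})$ and $2dh\leq\eps^{-3/2}\leq m^{3/4}$. Thus $v\geq1$ and $v+1\geq m^{1/4}$, and it suffices to show that $(v+1)^{dh}$ solutions are needed.

There are $h$ levels, $a=0,\ldots,h-1$. Speeds and sizes of level $a$ are given in units of $4^{-a}$. For every $g=0,\ldots,d-1$, level $a$ has $v$ machines of speed $12d+3g+1$ and $v$ machines of speed $12d+3g+2$. All these speeds are below $15d$ units. Each of the remaining $m-2dhv$ machines has a speed of one unit of level $h-1$.

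An input is specified by numbers $c_{a,g}\in\{0,\ldots,v\}$. Level $a$ has $2dv$ \emph{long} jobs, which do not depend on these numbers: $dv$ of size $8d+1$ and $dv$ of size $8d$. It also has $2dv$ \emph{short} jobs. For every $g$, writing $c=c_{a,g}$, there are
$$c \mbox{ of size } 4d+3g \ ,\qquad 2(v-c) \mbox{ of size } 4d+3g+1 \ ,\qquad c \mbox{ of size } 4d+3g+2 \ .$$
In sorted order the jobs arrive level by level, and in each level the long jobs come first.

There is a schedule of makespan $1$. Among the machines of speed $12d+3g+1$, we give $c$ machines the pair of sizes $(8d+1,4d+3g)$, and the others the pair $(8d,4d+3g+1)$. Among the machines of speed $12d+3g+2$, we give $c$ machines the pair $(8d,4d+3g+2)$, and the others the pair $(8d+1,4d+3g+1)$. In particular, the total size of each level equals its total speed.

We claim that in any schedule of makespan at most $1+\eps$, every machine of level $a$ has exactly one long job and one short job of level $a$, and their sizes add up to its speed. This also shows that $\lambda=1$ for all these inputs. We use induction on $a$, and measure everything in units of level $a$. A machine of an earlier level is filled up to its speed by jobs of its own level, so its remaining room is at most $\eps\cdot15d\cdot4^{h-1}\leq\frac{15d}4<4d$. A machine of a later level, or one of the remaining machines, has room for at most $(1+\eps)\frac{15d}4<4d$. Hence all jobs of level $a$ are on machines of level $a$. On such a machine their total size is an integer, which exceeds the speed by at most $15d\eps<1$, so it is at most the speed. Since the totals are equal, equality holds on every machine. Two long jobs have total size at least $16d$, so each of the $2dv$ machines has exactly one long job. A long job and two short jobs also have total size at least $16d$, so each machine has exactly one short job. This proves the claim.

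Now consider two different inputs, and let $a$ be the first level where they differ. They coincide up to the last long job of level $a$, so each solution of the algorithm assigns these long jobs in the same way for both. If one solution had makespan at most $1+\eps$ for both inputs, then by the claim they would have the same multiset of short sizes at level $a$. This multiset determines every $c_{a,g}$, a contradiction. Thus the $(v+1)^{dh}$ inputs require distinct solutions.
\end{proof}

The second bound uses the fact that the speeds are unknown.

\begin{proposition}\label{lblarge}
Let $m\geq2$, $R\geq1$, $r=\lfloor4R\rfloor+1$, and $h=\big\lfloor\frac{\log(m/2)}{3\log r}\big\rfloor$. Then $M(m,R)\geq2^h$.
\end{proposition}
\begin{proof}
Split the first machines into consecutive groups $H_0,\ldots,H_h$, with $|H_a|=r^{3a}$. This uses at most $2r^{3h}\leq m$ machines. Split the first jobs into consecutive groups $G_1,\ldots,G_h$, with $|G_a|=r^{3a-2}$. For every $b\in\{0,1\}^h$ we define a realization. The machines of $H_a$ have speed $\sigma_a$, and any further machines have speed $\sigma_h$. The jobs of $G_a$ have size $q_a$, and all further jobs have size zero. Here $\sigma_0=1$, and for $a\geq1$,
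$$(q_a,\sigma_a)=\begin{cases}(\sigma_{a-1},\ \sigma_{a-1}) & \mbox{if } b_a=0,\\ (\sigma_{a-1}/r,\ \sigma_{a-1}/r^2) & \mbox{if } b_a=1.\end{cases}$$
Since $\sigma_{a-1}\geq q_a\geq\sigma_a$, both the speeds and the sizes are sorted.

If $b_a=0$, the jobs of $G_a$ can be assigned to distinct machines of $H_a$. If $b_a=1$, they can be assigned to $H_{a-1}$, with $r$ jobs per machine. Every machine receives jobs of at most two groups, each adding at most $1$ to its completion time, so $\lambda\leq2$.

Consider a solution whose makespan for this realization is at most $2R<\frac r2$, and let $U_a=H_0\cup\cdots\cup H_{a-1}$. If $b_a=1$, then a job of $G_a$ takes time at least $r$ on any machine outside $U_a$, so all of $G_a$ is assigned to $U_a$. Suppose that $b_a=0$. The total speeds $V_k=r^{3k}\sigma_k$ of the groups satisfy $V_k\geq rV_{k-1}$, so the total speed of $U_a$ is at most $2V_{a-1}$. The total size of $G_a$ is $rV_{a-1}$, so not all of $G_a$ is assigned to $U_a$. Thus the solution determines $b$.
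\end{proof}

Combining the bounds, we obtain the main result, which is summarized in Table \ref{tab}.

\begin{theorem}\label{main}
For all $m\geq2$ and $m^{-1/2}\leq\eps<m-1$,
$$\log M(m,1+\eps)=\Theta\left(\log m\cdot\frac{\log(2+1/\eps)}{\log(1+\eps)}\right) \ ,$$
where the constants are absolute. For $m^{-1/2}\leq\eps\leq\frac1{16}$, the same estimate holds for the number of parallel solutions needed by online algorithms on $m$ related machines, in the worst case over the speeds.
\end{theorem}
\begin{proof}
Let $\Phi$ be the expression inside the parentheses, and note that $\Phi\geq1$.

For $\eps\leq\frac1{16}$, we have $\Phi=\Theta(\eps^{-1}\log\eps^{-1}\cdot\log m)$ and $m/\eps\leq m^{3/2}$. Both statements follow from Theorems \ref{small} and \ref{online} and Proposition \ref{lbsmall}.

For $\eps>\frac1{16}$, we have $\Phi=\Theta(\log m/\log(1+\eps))$. If $\eps\leq63$, the upper bound follows from Theorem \ref{small} with accuracy $\frac1{16}$. Otherwise, it follows from Theorem \ref{large} with $r=\lfloor(\frac{1+\eps}4)^{1/4}\rfloor\geq2$. For the lower bound, let $r$ and $h$ be as in Proposition \ref{lblarge} with $R=1+\eps$, so $\log r=O(\log(1+\eps))$. Since $1+\eps<m$, Theorem \ref{one} shows that at least two solutions are needed. Therefore
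$$\log M(m,1+\eps)\geq\max\{1,h\}\geq\frac{h+2}3\geq\frac{\log m}{9\log r} \ ,$$
which is $\Omega(\Phi)$.
\end{proof}

\begin{table}[h!]
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
range of $\eps$ & $M(m,1+\eps)$ & upper bound & lower bound \\ \hline\hline
$m^{-1/2}\leq\eps\leq\frac1{16}$ & $m^{\Theta(\eps^{-1}\log\eps^{-1})}$ & Theorem \ref{small} & Proposition \ref{lbsmall} \\ \hline
$\frac1{16}<\eps<m-1$ & $m^{\Theta(1/\log(1+\eps))}$ & Theorems \ref{small} and \ref{large} & Theorem \ref{one}, Proposition \ref{lblarge} \\ \hline
$\eps\geq m-1$ & $1$ & Theorem \ref{one} & -- \\ \hline
\end{tabular}
\caption{\label{tab}The number of parallel solutions needed for competitive ratio $1+\eps$, when only the order of the sizes and the order of the speeds are known.}
\end{table}

\end{document}
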